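\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Linear Time Two-Pass Algorithms Beyond $1/2$\\ for Submodular Maximization Under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone submodular maximization under a knapsack constraint in the streaming model. We first give a deterministic $(7/13-\eps)$-approximate algorithm that makes two passes, performs $O_\eps(1)$ queries per element, and uses space linear in the largest size of a feasible set. Costs are arbitrary positive reals. A third pass raises the ratio to $5/9-\eps$. The best published ratio we know of for two or three passes is $1/2-\eps$. We next obtain the ratio $1-(p/(p+1))^p-\eps$ in $p$ passes, and thus $5/9-\eps$ in two, in each of two settings: integer costs with space polynomial in the capacity, and real costs with linear space and an arbitrarily small fixed budget overrun.
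\end{abstract}

\section{Introduction}

Let $E$ be a ground set of size $n$. For $f:2^E\to\mathbb R_{\ge0}$, write $f(A\mid S)=f(A\cup S)-f(S)$. The function is \emph{monotone} and \emph{submodular} if $f(A\mid S)\ge f(A\mid S')\ge0$ whenever $S\subseteq S'$. We assume $f(\varnothing)=0$. Under a \emph{knapsack constraint} each element has a cost $c(e)\in(0,1]$, and a set is feasible if its total cost is at most $1$. We seek a feasible set of maximum value.

Offline, Sviridenko~\cite{Svi} attained the optimal ratio $1-1/e$, and Ene and Nguyen~\cite{EN} attained $1-1/e-\eps$ in nearly linear time. For data streams, Huang, Kakimura and Yoshida~\cite{HKY} obtained $0.363-\eps$ in one pass and $0.4-\eps$ in three. Our starting point is the main theorem of Li~\cite{Li}. It gives the ratio $7/16-\eps$ with $O(\max\{\eps^{-1},\log\log n\})$ queries per element offline, or with $O(\eps^{-1}\log n)$ queries per element in two passes.

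Other work reached $0.4-\eps$ in one pass~\cite{HK1}, $1/2-\eps$ in $O(1/\eps)$ passes~\cite{HK2,YZA}, and $1/2-\eps$ offline in deterministic linear time~\cite{LFKK}. The closest result is due to Hajiaghayi, Mittal and Monemizadeh~\cite[Theorem 1.8]{HMM}. They obtain $1/2-\eps$ in one pass, for real costs, with $O_\eps(1)$ queries per element and space linear in the largest size of a feasible set. One pass cannot do better in small space~\cite{FNSZ}. For a cardinality constraint, further passes are known to help: Norouzi-Fard et al.~\cite{NF} obtain $\rho_p-\eps$ in $p$ passes, where
\[
\rho_p=1-\Big(\frac{p}{p+1}\Big)^p,\qquad \rho_2=\frac59 .
\]
We ask how much of this gain survives when elements have different costs.

\subsection{Results Overview}

Every pass presents the elements in the same adversarial order. The algorithm may query $f$ on any set of stored elements, feasible or not. Space counts stored elements and numbers. Let $K$ be the largest size of a feasible set, let $\OPT_\gamma$ be an optimal set for budget $\gamma$, and put $\OPT=\OPT_1$. None of $n$, $K$ and $f(\OPT)$ is known in advance.

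\paragraph{Real costs and exact budget.} Section~\ref{sec:two} proves our main theorem.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a deterministic $(7/13-\eps)$-approximate algorithm for monotone submodular maximization under a knapsack constraint that makes \textbf{two} passes, uses $O_\eps(K)$ space, and performs $O_\eps(1)$ queries per element. Within the same space and query bounds:
\begin{enumerate}
\item[(i)] three passes give the ratio $5/9-\eps$;
\item[(ii)] for any fixed $\gamma\in(0,1]$, with constants depending also on $\gamma$, two passes give a feasible set of value at least $(\frac59-\eps)f(\OPT)-\frac29f(\OPT_\gamma)$.
\end{enumerate}
\end{theorem}

Since $7/13>0.538$, one fixed choice of $\eps$ gives a $0.538$-approximation with $O(n)$ queries and $O(K)$ space. This improves the ratio, the query complexity and the space bound of~\cite{Li} with the same number of passes. It also exceeds the ratio $1/2$ of~\cite{HMM,HK2,YZA,LFKK}.

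\paragraph{Any number of passes.} Section~\ref{sec:p} matches the cardinality ratio $\rho_p$ in two settings.

\begin{theorem}\label{thm:p}
Fix $p\ge1$ and $\eps,\delta\in(0,1/2]$. There are deterministic $p$-pass algorithms that return a feasible set with the following guarantees.
\begin{enumerate}
\item[(i)] For real costs, the value is at least $\rho_pf(\OPT_{1-\delta})-\eps f(\OPT)$, with $O_{p,\eps,\delta}(K)$ space and $O_{p,\eps,\delta}(1)$ queries per element.
\item[(ii)] For integer costs and integer capacity $B$, the ratio is $\rho_p-\eps$. The space and the number of queries per element are $O_{p,\eps}(B^{q})$ with $q=\mathrm{poly}(p/\eps)$, independently of $n$.
\end{enumerate}
\end{theorem}

Running (i) with budget $1+\delta$ gives the ratio $\rho_p-O(\eps)$ at the price of that overrun, because a set of cost at most $2$ splits into $O(1)$ feasible sets.

Two limitations should be stated. We do not obtain $5/9$ with two passes, linear space and the exact budget simultaneously on all instances. By Theorem~\ref{thm:main}(ii), the loss is confined to instances in which a set of negligible cost has non-negligible value. Also, the hidden constants are enormous, and we have not tried to optimize them.

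\paragraph{Origins of the techniques.} Replacing an optimal element by one with a similar guessed cost and marginal value appears in~\cite{BV,EN}, in the shadow sets of~\cite{Li}, and for streams in~\cite{HKMY}. Choosing at random among several replacements follows~\cite{BV,EN}. The advantage enjoyed by the last optimal elements of a stream underlies the one-pass ratio $k/(2k-1)$ for rank $k$ in~\cite{HKMY}. Our main step, Lemma~\ref{lem:three}, shows that over two passes the advantage of the last three expensive elements pays for all rounding of costs, whatever their costs are.

\section{A Two-Pass Algorithm for a Knapsack Constraint}\label{sec:two}

\paragraph{Overview of the subroutines.} Costs can only be guessed approximately, so a solution that imitates the optimum may be slightly over budget. This is harmless if the optimum can release some budget at little loss. Otherwise the optimum consists of a few expensive elements and a very cheap remainder. Algorithm~1 then covers the remainder almost entirely, and releases budget among the last three expensive elements. Algorithm~2 treats optima with at most two expensive elements. We run all subroutines in parallel and return the best feasible candidate, whose value we call $M$.

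\subsection{Normalization and shadows}\label{sec:norm}

We may assume that $f(\OPT)>0$ and that $1/\eps\ge2$ is an integer. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:scale}
During the first pass one can maintain $O(\log\frac1\eps)$ live numbers, called scales, with $O(K\log\frac1\eps)$ space and $O(\log\frac1\eps)$ queries per element. Each scale is created once and may later be deleted. At the end some live scale $v$ satisfies $f(\OPT)\le v\le14f(\OPT)$, and every feasible set that arrived before its creation has value at most $\eps v$.
\end{lemma}

For each live scale we run a copy of the algorithm. In every pass, the copy ignores the elements that precede its creation. For the scale $v$ of the lemma, this lowers the value of any feasible set by at most $\eps v$. We analyze only this copy and divide $f$ by $v$, so that
\begin{equation}\label{eq:norm}
f(S)\le1\quad\text{for every feasible }S.
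\end{equation}
It then suffices to prove our guarantees up to an additive $O(\eps)$. We write $a\lesssim b$ for $a\le b+C\eps$ with an absolute constant $C$, and we often omit braces around sets.

A \emph{branch} executes a fixed list of instructions in each pass. It stores some sets, called \emph{pieces}. A \emph{context} is a union of any number of its pieces, named by their indices. The branch has a cursor, which starts each pass at the first element. Given a precision $\eta$, the basic instruction is the following.

\begin{quote}
$\textsc{Pick}(b,\theta)$ has a cost cap $b$ and, for each current context $A$, a threshold $\theta_A\in[0,1]$ that is a multiple of $\eta$. It finds the first element $e$, at or after the cursor, with $c(e)\le b$ and $f(e\mid A)\ge\theta_A$ for all $A$. It stores $\{e\}$ as a piece and moves the cursor to $e$.
\end{quote}

A branch is abandoned if an instruction fails. Its candidates are the feasible unions of its pieces. We run one branch for every allowed list of instructions, so the analysis may choose the list with full knowledge of the input.

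Suppose that $o$ is at or after the cursor and $b\ge c(o)$. Let $\theta_A$ be $f(o\mid A)$ rounded down to a multiple of $\eta$. Then $o$ passes the test. Hence \textsc{Pick} stops no later than $o$, at an element $e$ with
\begin{equation}\label{eq:shadow}
c(e)\le b,\qquad f(e\mid A)\ge f(o\mid A)-\eta\quad\text{for every current context }A.
\end{equation}
We call $e$ a \emph{shadow} of $o$. Since the cursor never overtakes its target, one pass can pick shadows for any sequence of targets listed in stream order, with repetitions allowed.

\subsection{Structure of a feasible set}

Fix $\gamma\in(0,1]$; the choice $\gamma=1$ suffices except for Theorem~\ref{thm:main}(ii). Put
\[
m=1/\eps,\qquad \sigma_j=\gamma(\eps^2/12)^j\quad(0\le j\le m),\qquad\delta=\sigma_m .
\]

\begin{lemma}\label{lem:structure}
Every feasible set $O$ satisfies one of the following.
\begin{enumerate}
\item[(a)] Some $O'\subseteq O$ has $c(O')\le1-\delta$ and $f(O')\ge f(O)-\eps$.
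\item[(b)] For some $\sigma\in\{\sigma_0,\dots,\sigma_{m-1}\}$ there is a partition $O=H\cup R$ such that $|H|<m$, every element of $H$ costs at least $\sigma$, and $c(R)\le\eps\sigma/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $O$ has $m$ disjoint subsets $Z_i$, each of cost at least $\delta$. Submodularity gives $\sum_if(Z_i\mid O\setminus Z_i)\le f(O)\le1$, so removing one of them proves (a).

Otherwise fewer than $m$ elements of $O$ cost at least $\delta$. The other elements cost less than $2m\delta$ in total, or we could greedily form $m$ disjoint sets with costs in $[\delta,2\delta)$. Some interval $[\sigma_{j+1},\sigma_j)$ with $j<m$ contains the cost of no element of $O$. Put $\sigma=\sigma_j$ and $H=\{o\in O:c(o)\ge\sigma\}$. Then $c(R)\le m\sigma_{j+1}+2m\delta\le3m\sigma_{j+1}=\eps\sigma/4$.
\end{proof}

Case (a) is handled by the following proposition with $p=2$. It is proved in Section~\ref{sec:p}.

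\begin{proposition}\label{prop:slack}
For every $p\ge1$ and $\delta\in(0,1/2]$ there is a deterministic $p$-pass algorithm with $O_{p,\eps,\delta}(K)$ space and $O_{p,\eps,\delta}(1)$ queries per element with the following guarantee. Under \eqref{eq:norm}, it returns a feasible set of value at least $\rho_pf(O')-\eps$ for every $O'$ with $c(O')\le1-\delta$.
\end{proposition}

Algorithms~1 and~2 below are run for all $m$ values of $\sigma$. To analyze them, fix $O=H\cup R$ and $\sigma$ as in case (b), and put $V=f(O)$.

\subsection{The shadow algorithm and its analysis}

\begin{quote}
\textbf{Algorithm 1: shadow algorithm.}
\begin{enumerate}
\item In the first pass build a set $T$, initially empty. Add $e$ if $c(e)\le\sigma/4$, $f(e\mid T)>4c(e)/\sigma$ and $c(T+e)\le\sigma/4$.
\item In parallel, run all two-pass branches with at most $2m$ \textsc{Pick} instructions per pass, with $\eta=\eps^2$ and with caps that are multiples of $\eps\sigma/4$ in $(0,2]$. After the first pass, $T$ becomes a piece of every branch.
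\end{enumerate}
In the three-pass version, step 1 uses the first pass. The branches use the other two, and have $T$ as a piece from the start.
\end{quote}

An element that passes the first two tests of step 1 also passes the third. Otherwise $T+e$ would be feasible and have value greater than $1$. Consequently, at any moment of the first pass,
\begin{equation}\label{eq:cover}
f(W\mid T)\le\eps\quad\text{for every set $W$ that has arrived and has }c(W)\le\eps\sigma/4 .
\end{equation}
From now on $T$ denotes the final set, and $t=f(T)$. Taking $W=R$ gives
\begin{equation}\label{eq:basic}
V\lesssim f(H\cup T)\le f(H)+t,\qquad t\le M .
\end{equation}

We analyze the branch that goes through $H$ in stream order in each of its two passes. In the first it picks a shadow $x_o$ of each $o\in H$. In the second it picks a shadow $y_o$ and then another shadow $y'_o$. The cap for $o$ is $c(o)$ rounded up to a multiple of $\eps\sigma/4$.

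The rounding errors of at most $m$ shadows add up to at most $\sigma/4$, and $c(T)\le\sigma/4$. This gives the following feasibility rule.
\begin{quote}
(F) Take at most $|H|$ shadows whose originals, counted with multiplicity, cost at most $c(H)-\sigma/2$. Together with $T$ they form a feasible candidate.
\end{quote}

Our first bound is useful when $t$ is large.

\begin{lemma}\label{lem:half}
If $|H|\ge2$, then $V+t\lesssim2M$.
\end{lemma}
\begin{proof}
Let $a,b$ be the last two elements of $H$ in the stream, and let $S=T\cup\{y_o:o\in H\setminus\{a,b\}\}$. Add the shadows to $T$ in order. By \eqref{eq:shadow} and submodularity,
\[
\sum_{o\in H\setminus\{a,b\}}f(o\mid S)\lesssim f(S)-t .
\]
Both $S+y_a$ and $S+y_b$ satisfy (F), so $f(a\mid S)+f(b\mid S)\lesssim2(M-f(S))$. Hence
$V\lesssim f(S)+\sum_{o\in H}f(o\mid S)\lesssim2M-t$.
\end{proof}

For the second bound assume $|H|\ge3$. Let $G$ consist of the last three elements of $H$ in the stream, and let $N=H\setminus G$. Name the elements of $G$ so that $c(o_1)\ge c(o_2)\ge c(o_3)$. Write $x_i,y_i,y_i'$ for the shadows of $o_i$.

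For the analysis only, toss an independent fair coin for each $o\in N$ to select either $x_o$ or $y_o$. Let $X_1$ be the set of selected shadows $x_o$, and let $X$ be the set of all selected shadows. Define the monotone submodular functions
\[
g(Y)=\E f(X_1\cup T\cup Y),\qquad h(Y)=\E f(X\cup T\cup Y),
\]
and put
\[
\Gamma_i=3h(x_i)+h(G\mid x_i)\qquad(i=1,2,3).
\]

\begin{lemma}\label{lem:three}
$\Gamma_1+\Gamma_2+\Gamma_3\lesssim9M$.
\end{lemma}
\begin{proof}
All shadows of $N$ are picked before $y_j$ and $y_j'$. Averaging \eqref{eq:shadow} therefore gives $h(y_j\mid Y)\ge h(o_j\mid Y)-\eta$ for every set $Y$ of shadows picked before $y_j$, and likewise for $y_j'$. In particular,
\begin{equation}\label{eq:gamma}
\Gamma_i\lesssim h(x_i,y_1)+h(x_i,y_2)+h(x_i,y_3).
\end{equation}
By (F), $h(Y)\le M$ if $Y$ consists of at most three shadows of $G$ whose originals cost at most $c(G)-\sigma/2$. Since $c(o_3)\ge\sigma$, this applies to every pair of shadows, except possibly two shadows of $o_1$.

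\paragraph{Case 1: $c(o_1)-c(o_2)\le\sigma/2$.} Now $2c(o_1)\le c(G)-\sigma/2$ as well. Every term on the right of \eqref{eq:gamma} is at most $M$, and the lemma follows.

\paragraph{Case 2: $c(o_1)-c(o_2)>\sigma/2$.} Fix $i\in\{2,3\}$ and put $D_i=M-h(x_i)$. Monotonicity and submodularity give
\[
h(x_1,y_1)\le h(x_1,x_i)+h(y_1,x_i)-h(x_i)\le M+D_i .
\]
Use this in \eqref{eq:gamma} and average over $i$:
\begin{equation}\label{eq:excess}
\Gamma_1\lesssim3M+(D_2+D_3)/2 .
\end{equation}

We show that $\Gamma_2$ and $\Gamma_3$ cancel this excess. Fix $i\in\{2,3\}$ again and let $\phi=h(\cdot\mid x_i)$. Write $\{a,b\}=\{2,3\}$, where $o_a$ arrives before $o_b$. In the present case $c(o_i)+c(o_2)+c(o_3)\le c(G)-\sigma/2$, so $\phi(y_a,y_b)$ and $\phi(y_a',y_b)$ are at most $D_i$. As $y_b$ is picked after $y_a$ and $y_a'$,
\[
\phi(y_a,o_b)\lesssim D_i,\qquad\phi(y_a',o_b)\lesssim D_i .
\]
We now use both shadows of $o_a$; several substitutes for one element are used in a similar way in~\cite{HKY}. We have
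\begin{align*}
\phi(o_a,o_b)&\le\phi(y_a,o_b)+\phi(o_a\mid y_a)\\
&\lesssim D_i+\phi(y_a,y_a')-\phi(y_a)&&\text{($y_a'$ is a shadow)}\\
&\le D_i+\phi(y_a,o_b)+\phi(y_a',o_b)-\phi(o_b)-\phi(y_a)&&\text{(submodularity)}\\
&\lesssim3D_i-\phi(o_b)-\phi(o_a)&&\text{($y_a$ is a shadow)}\\
&\le3D_i-\phi(o_a,o_b).
\end{align*}
Thus $\phi(o_2,o_3)\lesssim\frac32D_i$. Also $\phi(o_1)\lesssim\phi(y_1)\le D_i$. Hence
\[
\Gamma_i\lesssim3h(x_i)+\tfrac52D_i=3M-D_i/2\qquad(i=2,3).
\]
Adding these two bounds to \eqref{eq:excess} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:fiveninths}
If $|H|\ge3$, then $5V-2t\lesssim9M$. In the three-pass version, $5V\lesssim9M$.
\end{lemma}
\begin{proof}
We derive one inequality from each pass of the branch.

Add the shadows of $X_1$ in order. The coin of $o$ is independent of the earlier coins, so by \eqref{eq:shadow} the expected gain at $o$ is at least $\frac12(\E f(o\mid X_1)-\eta)$. Hence $\sum_{o\in N}\E f(o\mid X_1)\lesssim2\E f(X_1)$. The shadows $x_1,x_2,x_3$ are picked after those in $X_1$, so
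\begin{equation}\label{eq:first}
f(H)\le\E f(X_1)+\sum_{o\in H}\E f(o\mid X_1)
\lesssim3\E f(X_1)+\sum_{i=1}^3\E f(x_i\mid X_1)\le\sum_{i=1}^3g(x_i).
\end{equation}
By \eqref{eq:basic}, this gives $V-t\lesssim\sum_ig(x_i)$. In the three-pass version $T$ is already a piece, so the same calculation applies to $f(\cdot\mid T)$. It gives $f(H\cup T)-t\lesssim\sum_i(g(x_i)-t)$, and hence $V\lesssim\sum_ig(x_i)$.

Next fix $i$, start from $X_1\cup T\cup\{x_i\}$, and add the selected shadows $y_o$ in order. For $o\in N$, let $A_o$ consist of $T$, $x_i$, the selected shadows $x_{o'}$ with $o'\ne o$, and the selected shadows $y_{o'}$ with $o'$ before $o$. This set is independent of the coin of $o$, and it is a context when $y_o$ is picked. If $y_o$ is selected, then $A_o$ is exactly the set to which it is added. Therefore
\[
2\big(h(x_i)-g(x_i)\big)=\sum_{o\in N}\E f(y_o\mid A_o)\gtrsim\sum_{o\in N}\E f(o\mid A_o)\ge\sum_{o\in N}h(o\mid x_i).
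\]
It follows that
\begin{equation}\label{eq:second}
V\lesssim f(H\cup T)\le h(x_i)+h(G\mid x_i)+\sum_{o\in N}h(o\mid x_i)\lesssim\Gamma_i-2g(x_i).
\end{equation}
Sum \eqref{eq:second} over $i$. Lemma~\ref{lem:three} gives $3V+2\sum_ig(x_i)\lesssim9M$. Both claims now follow from the bounds on $\sum_ig(x_i)$.
\end{proof}

\subsection{At most two expensive elements}

We use the standard density sieve (see~\cite{YXC,HKY}), modified so that its budget $r\le1$ may increase during the pass. It is given a monotone submodular function $\phi$ with $\phi(\varnothing)=0$ and a target $\ell$, and starts from $Z=\varnothing$. It ignores $e$ unless $c(e)\le r$ and $\phi(e\mid Z)\ge2\ell c(e)/(3r)$. If $e$ passes these tests and $c(Z+e)\le r$, it adds $e$. If $e$ passes but does not fit, it keeps the better of $Z$ and $\{e\}$ and halts. We always run it for every target in $\Theta=\{0,\eps,2\eps,\dots,1\}$.

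\begin{lemma}\label{lem:sieve}
Suppose that $\phi(W)\le1$ and that $r\ge c(W)$ whenever an element of $W$ arrives. Then some target gives $\phi(Z)\gtrsim\phi(W)/3$.
\end{lemma}
\begin{proof}
Round $\phi(W)$ down to $\ell\in\Theta$. The density threshold never increases. So if the sieve halts at $e$, then $\phi(Z+e)\ge2\ell/3$, and the set it keeps has value at least $\ell/3$. If it does not halt, each $o\in W\setminus Z$ has $\phi(o\mid Z)\le2\ell c(o)/(3c(W))$. Then $\ell\le\phi(W)\le\phi(Z)+2\ell/3$.
\end{proof}

\begin{quote}
\textbf{Algorithm 2: cheapest representatives.}

\emph{First pass.} Keep the best singleton. For $0\le i\le m$, let $T^{(i)}$ be the set $T$ at the first moment, if any, when its value is at least $i\eps$; thus $T^{(0)}=\varnothing$. For each $\theta\in\Theta$, keep the cheapest element $z_{i,\theta}$ that arrives after that moment and has $f(z_{i,\theta}\mid T^{(i)})\ge\theta$.

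\emph{Second pass.} Produce the following candidates.
\begin{enumerate}
\item For each $z=z_{i,\theta}$, the best feasible set $z+e$.
\item For each $z=z_{i,\theta}$, the sets $Z+z$ given by the sieve for $f(\cdot\mid z)$ with budget $1-c(z)$.
\item For each $\theta\in\Theta$, maintain the cheapest element $w_\theta$ seen so far with $f(w_\theta\mid T)\ge\theta$. Run the sieve for $f$ with the nondecreasing budget $\min\{1-c(w_\theta),\eps\sigma/4\}$, taken to be $0$ until $w_\theta$ exists. Output the final sets $Z+w_\theta$.
\end{enumerate}
In the three-pass version, the third pass repeats the sieves of step 3 with the final $w_\theta$.
\end{quote}

\begin{lemma}\label{lem:few}
If $|H|\in\{0,2\}$, then $M\gtrsim\frac47V$. If $|H|=1$, then $M\gtrsim\max\{\frac7{13}V,\frac59V-\frac19t\}$, and $M\gtrsim\frac47V$ in the three-pass version.
\end{lemma}
\begin{proof}
If $H=\varnothing$, then $M\ge t\gtrsim V$ by \eqref{eq:basic}.

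\paragraph{Case 1: $H=\{a,b\}$ with $c(a)\ge c(b)$.} Round $f(b)$ down to $\theta\in\Theta$ and let $z=z_{0,\theta}$. Since $c(z)\le c(b)$, both $z+a$ and $z+b$ are feasible. By step 1,
\[
f(H)\le f(z+a)+f(z+b)-f(z)\lesssim2M-f(b).
\]
Also $f(H)\le f(a)+f(b)\le M+f(b)$. Hence $2(V-t)\lesssim2f(H)\lesssim3M$. Lemma~\ref{lem:half} gives $2(V+t)\lesssim4M$. Adding the two bounds yields $4V\lesssim7M$.

\paragraph{Case 2: $H=\{o\}$.} We have $M\ge f(o)\gtrsim V-t$ and $M\ge t$. Averaging with weights $\frac59$ and $\frac49$ gives $M\gtrsim\frac59V-\frac19t$. Moreover,
\begin{equation}\label{eq:one}
f(R)\ge V-M,\qquad f(o\mid T)\gtrsim V-M .
\end{equation}
Round $f(o\mid T)$ down to $\theta\in\Theta$. Let $R_1$ and $R_2$ be the parts of $R$ before and after $o$. We claim that
\begin{equation}\label{eq:sides}
M\gtrsim f(o\mid T)+f(R_j)/3\qquad(j=1,2).
\end{equation}

For $j=1$, let $T'$ be the set $T$ just before $o$ arrives, and put $i=\lfloor f(T')/\eps\rfloor$. Then $f(T'\mid T^{(i)})\le\eps$, so \eqref{eq:cover} gives $f(R_1\mid T^{(i)})\le2\eps$. The element $o$ is eligible to be $z=z_{i,\theta}$. Hence $c(z)\le c(o)$ and
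\[
f(z\mid R_1)\ge f(z\mid T^{(i)})-f(R_1\mid T^{(i)})\gtrsim f(o\mid T).
\]
Lemma~\ref{lem:sieve}, applied to step 2 with $W=R_1$, gives
\[
M\gtrsim f(z)+\tfrac13f(R_1\mid z)=\tfrac23f(z)+\tfrac13f(z\mid R_1)+\tfrac13f(R_1)\ge f(z\mid R_1)+\tfrac13f(R_1).
\]

For $j=2$, note that $c(w_\theta)\le c(o)$ once $o$ has arrived in the second pass. From then on the budget in step 3 is at least $c(R)$. So that step finds a set $Z$ with $f(Z)\gtrsim f(R_2)/3$. Since $c(Z)\le\eps\sigma/4$, \eqref{eq:cover} gives
\[
M\ge f(Z+w_\theta)\ge f(Z)+f(w_\theta\mid T)-f(Z\mid T)\gtrsim\tfrac13f(R_2)+f(o\mid T).
\]

This proves \eqref{eq:sides}. One of $R_1,R_2$ has value at least $f(R)/2$. With \eqref{eq:one} we obtain $M\gtrsim\frac76(V-M)$, that is, $M\gtrsim\frac7{13}V$. In a third pass the argument for $j=2$ applies to all of $R$. It gives $M\gtrsim\frac43(V-M)$, that is, $M\gtrsim\frac47V$.
\end{proof}

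\subsection{Proof of Theorem~\ref{thm:main}}

For every live scale, run the algorithm of Proposition~\ref{prop:slack} with $p=2$, and Algorithms~1 and~2 for every $\sigma$.

\subsubsection{Approximation ratio}

Let $O$ be the part of $\OPT$ seen by the copy chosen in Section~\ref{sec:norm}, and let $V=f(O)$. In case (a) of Lemma~\ref{lem:structure}, Proposition~\ref{prop:slack} gives $M\gtrsim\frac59V$. In case (b) with $|H|\ge3$, Lemmas~\ref{lem:half} and~\ref{lem:fiveninths} give
\[
13M=9M+4M\gtrsim(5V-2t)+(2V+2t)=7V .
\]
Lemma~\ref{lem:few} covers $|H|\le2$. The same statements give $M\gtrsim\frac59V$ in every case when a third pass is used. They also give part (ii), because $c(T)\le\gamma$ implies $t\le f(\OPT_\gamma)$. In the original units the total error is $O(\eps)v=O(\eps)f(\OPT)$. Dividing $\eps$ by an absolute constant gives the stated guarantees.

\subsubsection{Complexity}

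The numbers of live scales, values of $\sigma$, branches, contexts and sieves are bounded in terms of $\eps$ and $\gamma$. Each test of an element against a context or a sieve takes $O(1)$ queries. Each set stored by Algorithms~1 and~2 is feasible, and so has at most $K$ elements. These bounds hold for every scale, whether or not \eqref{eq:norm} holds for it. Finally, only a bounded number of candidates is evaluated. \qed

\section{A $(\rho_p-\eps)$-Approximate Algorithm in $p$ Passes}\label{sec:p}

\paragraph{Algorithm overview.} Every pass picks one shadow of each expensive optimal element, and the analysis keeps one of its $p$ shadows at random. Every pass also spends about a $1/p$ share of the budget of the cheap optimal elements. We control this spending by a price that rises when we buy and falls when optimal elements go by, as in dual gradient methods for online packing.

In this section $\delta\in(0,1/2]$ is arbitrary. We assume \eqref{eq:norm} and put
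\[
\kappa=64p/\delta^2,\qquad\mu=\eps/(6\kappa p).
\]

\begin{lemma}\label{lem:p}
Fix an integer $k\ge1$, a number $r\in[0,1]$ and a nonempty finite set $\mathcal C$ of caps. There is a family of $O_{p,\eps,\delta,k}(|\mathcal C|^{pk})$ branches, each making $p$ passes with $O_{p,\eps,\delta,k}(K)$ space and $O_{p,\eps,\delta,k}(1)$ queries per element, with the following property.

Let $O=H\cup R$ be a partition with $|H|\le k$, $c(R)\le r$, and $c(o)\le\mu r$ for all $o\in R$. Suppose that each $o\in H$ has a cap $b_o\in\mathcal C$ with $b_o\ge c(o)$, and that
\begin{equation}\label{eq:room}
\sum_{o\in H}b_o+c(R)+\delta r\le1 .
\end{equation}
Then some branch has a feasible candidate of value at least $\rho_pf(O)-\eps$.
\end{lemma}

\begin{proof}
Put $\bar c=c/r$. If $r=0$, then $R$ is empty and everything that concerns $R$ is omitted. Let
\[
\eta=\frac{\eps}{2k},\qquad J=\frac2\mu+k+1,\qquad u=\frac{\delta}{2pJ}\le\mu .
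\]
We add two instructions. Each has a price $\lambda\in[0,\kappa]$ that is a multiple of $\kappa\mu$, and a list $\mathcal D$ of at most $p^k$ contexts, possibly with repetitions.
\begin{itemize}
\item \textsc{Fill} starts with $Z=\varnothing$ and scans from the cursor. It adds $e$ if $\bar c(e)\le\mu$ and the average of $f(e\mid A\cup Z)$ over $A\in\mathcal D$ exceeds $\lambda\bar c(e)$. Once $\bar c(Z)\ge u$, it stores $Z$ as a piece and moves the cursor to the current element. It fails if the pass ends first.
\item \textsc{Probe} performs the same scan in the background and does not move the cursor. It stops just before an addition that would make $\bar c(Z)\ge u$, or at the end of the pass. Its set becomes a piece when the pass ends.
\end{itemize}
The family consists of all branches that execute, in each pass, at most $k$ \textsc{Pick}s with caps in $\mathcal C$, at most $2/u$ \textsc{Fill}s and at most $J$ \textsc{Probe}s. Every piece is feasible, so the stated complexity bounds hold.

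\paragraph{The good branch.} Cut $R$ greedily, in stream order, into \emph{chunks} of $\bar c$-cost at most $\mu$, also ending a chunk whenever an element of $H$ intervenes. Two consecutive chunks with no element of $H$ between them have total $\bar c$-cost above $\mu$. So there are at most $J$ chunks.

Let $\pi:H\to\{1,\dots,p\}$ be uniformly random. At any moment, let $X$ be the union of the current \textsc{Fill} and \textsc{Probe} pieces and, for each $o\in H$, the shadow picked for $o$ in pass $\pi(o)$, if it exists yet. For each $\pi$ the set $X$ only grows. Put $\Phi=\E f(X)$. The list $\mathcal D$ always consists of the current values of $X$, one for each $\pi$.

In each pass we start with a \emph{level} $x=0$. The price is $\kappa x$ rounded up to a multiple of $\kappa\mu$. We treat the chunks and the elements of $H$ in stream order.
\begin{itemize}
\item For $o\in H$, pick a shadow with cap $b_o$.
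\item For a chunk $C$, execute a \textsc{Fill} as long as it would finish no later than the last element of $C$. After each one, increase $x$ by $p\bar c(Z)$. When the next \textsc{Fill} would not finish in time, start a \textsc{Probe} with its parameters instead. Then replace $x$ by $\max\{0,x-\bar c(C)\}$ and move on.
\end{itemize}
The cursor never overtakes an element of $O$ whose treatment has not begun.

\paragraph{Cost.} At every moment of a pass, its \textsc{Fill}s satisfy
\begin{equation}\label{eq:level}
p\sum\bar c(Z)\le\bar c(R)+x .
\end{equation}
One \textsc{Fill} raises $x$ by at most $2p\mu\le\delta/8$. We claim that $x\le\delta/2$ always. Otherwise consider the first violation. By \eqref{eq:level} and \eqref{eq:room}, the union of the \textsc{Fill}s of this pass so far is feasible. By submodularity and \eqref{eq:norm}, they have raised $\Phi$ by at most $1$. On the other hand, consider the \textsc{Fill}s that started at a level of at least $\delta/4$. They have raised $x$ by at least $\delta/2-\delta/4-\delta/8=\delta/8$ in total. So they have raised $\Phi$ by at least $\frac{\kappa\delta}4\cdot\frac{\delta}{8p}=2$, a contradiction.

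Thus the price never exceeds $\kappa$, and by \eqref{eq:level} a pass has at most $2/u$ \textsc{Fill}s. So the branch belongs to the family. Over all passes, the \textsc{Fill}s cost at most $c(R)+\delta r/2$, and the \textsc{Probe}s cost at most $pJur=\delta r/2$. By \eqref{eq:room}, the final set $X$ is feasible for every $\pi$.

\paragraph{Value.} Let $X^j$ and $\Phi_j$ be $X$ and $\Phi$ at the end of pass $j$, with $\Phi_0=0$. Fix a pass $j$.

Suppose that the shadow $e$ of $o\in H$ is picked. Let $A$ be the current $X$, formed without the pieces picked for $o$. This context is independent of $\pi(o)$, and it equals the current $X$ when $\pi(o)=j$. By \eqref{eq:shadow}, the \textsc{Pick} raises $\Phi$ by
\begin{equation}\label{eq:heavy}
\tfrac1p\,\E f(e\mid A)\ge\tfrac1p\big(\E f(o\mid X^j)-\eta\big).
\end{equation}

For $R$ we use the potential $\Psi=\kappa x^2/2$. A \textsc{Fill} that starts at level $x$ and has $\bar c$-cost $z\le2\mu$ raises $\Phi$ by some $\Delta\ge\kappa xz$. It raises $\Psi$ by
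\[
\kappa xpz+\kappa(pz)^2/2\le p\Delta+\kappa p\mu\cdot pz .
\]
Let $\Delta_R$ be the total increase of $\Phi$ due to the \textsc{Fill}s of the pass. By \eqref{eq:level}, the increases of $\Psi$ sum to at most $p\Delta_R+\frac32\kappa p\mu$.

Now consider a chunk $C$ with $\bar c(C)=y\le\mu$, whose \textsc{Probe} starts at level $x$. Each $o\in C$ is scanned by this \textsc{Probe} or by a \textsc{Fill} executed for $C$, at a price of at most $\kappa(x+\mu)$. It is either added, or rejected against subsets of $X^j$. Hence
\[
\sum_{o\in C}\E f(o\mid X^j)\le\kappa(x+\mu)y\le\big(\kappa xy-\kappa y^2/2\big)+\tfrac32\kappa\mu y .
\]
The update of the level lowers $\Psi$ by at least the term in parentheses: there is equality if $x\ge y$, and otherwise this follows from $(x-y)^2\ge0$. Since $\Psi$ starts at $0$ and stays nonnegative, its decreases sum to no more than its increases. Summing over the chunks gives
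\begin{equation}\label{eq:light}
\sum_{o\in R}\E f(o\mid X^j)\le p\Delta_R+3\kappa p\mu=p\Delta_R+\eps/2 .
\end{equation}

Combining \eqref{eq:heavy} and \eqref{eq:light},
\[
f(O)\le\Phi_j+\sum_{o\in O}\E f(o\mid X^j)\le\Phi_j+p(\Phi_j-\Phi_{j-1})+\eps .
\]
Equivalently, $f(O)-\eps-\Phi_j\le\frac p{p+1}(f(O)-\eps-\Phi_{j-1})$. Therefore $\Phi_p\ge\rho_p(f(O)-\eps)$, and some $\pi$ gives the required candidate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Apply Lemma~\ref{lem:p} with $\delta/2$ in place of $\delta$, with $r=1$ and with $k=\lceil1/\mu\rceil$. Let $\mathcal C$ consist of the multiples of $\delta/(2k)$ in $(0,2]$. Take $H=\{o\in O':c(o)>\mu\}$ and $R=O'\setminus H$. Rounding the costs of $H$ up to $\mathcal C$ adds at most $\delta/2$, so \eqref{eq:room} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
Part (i) follows from Proposition~\ref{prop:slack} and Lemma~\ref{lem:scale}, after rescaling $\eps$.

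For (ii), divide the costs by $B$. Run the branches of Lemma~\ref{lem:p} with $\delta=\eps$, $k=\lceil1/\eps+1/\mu\rceil$ and $\mathcal C=\{1/B,2/B,\dots,1\}$, for every $r\in\mathcal C\cup\{0\}$. Since $K\le B$, the space and the number of queries per element are $O_{p,\eps}(B^{pk+2})$.

We split a feasible set $O$ first by value and then by cost, as in~\cite{KST}. Order $O$ greedily by marginal value, and let $\omega(o)$ be the marginal value of $o$ in this order. Then $\omega(O)=f(O)\le1$, and $f(S)\ge\omega(S)$ for all $S\subseteq O$. Let $H_0$ consist of the first $1/\eps$ elements, or of all of $O$ if it is smaller. Every other element has $\omega(o)\le\eps$. Put $r=c(O\setminus H_0)$.

Delete elements of $O\setminus H_0$ in increasing order of $\omega/c$ until the deleted cost is at least $\eps r$. All deleted elements but the last have total weight at most $\eps$, and the last has weight at most $\eps$. So the remaining set $O'$ has $f(O')\ge f(O)-2\eps$ and $c(O')+\eps r\le1$. Take
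\[
H=H_0\cup\{o\in O'\setminus H_0:c(o)>\mu r\},\qquad R=O'\setminus H,\qquad b_o=c(o).
\]
The hypotheses of Lemma~\ref{lem:p} hold, so some candidate has value at least $\rho_pf(O)-3\eps$. Lemma~\ref{lem:scale} and a rescaling of $\eps$ finish the proof.
\end{proof}

\appendix
\section{Supplementary Material for Section~\ref{sec:two}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
We tie a window of guesses to the best value found so far, as in~\cite{Kaz}. Put $C=28/\eps$ and $W_0=0$. Each live scale $v$ keeps a set $Z_v$, initially empty, and adds $e$ to it if $f(e\mid Z_v)>vc(e)$ and $Z_v+e$ is feasible. When the $s$-th element $e_s$ arrives, set
\[
W_s=\max\Big\{W_{s-1},\,f(e_s),\,\max_vf(Z_v)\Big\}.
\]
The live scales become the powers of two in $[W_s,CW_s]$, and all of them process $e_s$. The space and query bounds are immediate, and $W_s\le f(\OPT)$.

We show by induction on $s$ that every feasible $S\subseteq\{e_1,\dots,e_s\}$ has $f(S)\le7W_s$. This is clear if $W_s=0$. Otherwise take the live scale $v\in[2W_s,4W_s)$, and let $s_0$ be the step at which it was created. Then $W_{s_0-1}<v/C$. By induction, the part of $S$ before step $s_0$ has value at most $7v/C\le W_s$.

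In steps $s_0,\dots,s-1$, no element $e$ passed the density test for $Z_v$ and failed to fit. Such an element would give $v<f(Z_v+e)\le2W_s$. So the part of $S$ in these steps has value at most $f(Z_v)+v\le5W_s$, where $Z_v$ is taken before step $s$. Finally $f(e_s)\le W_s$. Subadditivity completes the induction.

At the end of the pass take the live scale $v\in[7W_n,14W_n)$. It satisfies $f(\OPT)\le v\le14f(\OPT)$. Every feasible set that arrived before its creation has value at most $7v/C\le\eps v$.
\end{proof}

\end{document}
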